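# Sharp limits on the robustness of Wald-type tests for non-homogeneous observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a Wald-type test can come to the best possible test when independent, non-homogeneous observations are contaminated in all directions. The observations form finitely many groups, the contamination is of order $n^{-1/2}$, and the test may use any bounded influence function. Its loss $\Lambda$ is the factor by which the alternatives it cannot detect extend beyond the information limit. For a simple hypothesis on $p$ parameters we prove that $\Lambda\ge(2-o(1))\sqrt{(\log p)/\pi}$ as $p\to\infty$, in every regular model. The constant is sharp: the density power divergence test of Basu, Ghosh, Martin and Pardo attains it in a sequence of multinomial logit models. With at most $m$ groups and individual Fisher informations of rank at most $q$, where $q\le p\le mq$, the least possible loss has exact order $\{(p/q)(\log 2q+p/m)\}^{1/2}$. A lower bound of order $\sqrt{\log r}$ persists for $r$ linear restrictions with $o(\sqrt r)$ nuisance parameters, but not with arbitrarily many.

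## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent, and let $Y_i$ be modelled by a density $f_{i,\theta}$ with score $u_{i,\theta}$ and a common parameter $\theta\in\Theta\subset\mathbb R^p$. The minimum density power divergence estimator (MDPDE) $\hat\theta_\tau$ of Ghosh and Basu (2013) solves

$$\sum_{i=1}^n D_{\tau,i}(Y_i;\theta)=0,\qquad D_{\tau,i}(t;\theta)=f_{i,\theta}^{\tau}(t)u_{i,\theta}(t)-\int f_{i,\theta}^{1+\tau}u_{i,\theta}.$$

Its asymptotic covariance matrix is $\Sigma_\tau=\Psi_\tau^{-1}\Omega_\tau\Psi_\tau^{-1}$, where $\Psi_\tau$ and $\Omega_\tau$ are the limiting averages of $E[D_{\tau,i}u_{i,\theta}^T]$ and $E[D_{\tau,i}D_{\tau,i}^T]$. Basu, Ghosh, Martin and Pardo (2018) test $H_0:\theta=\theta_0$ with

$$W_n^0=n(\hat\theta_\tau-\theta_0)^T\Sigma_\tau^{-1}(\hat\theta_\tau-\theta_0).\tag{1}$$

They allow contamination *in all directions*, meaning that each $Y_i$ has its own contamination point $t_i$. Their evidence of robustness is the boundedness of the second order influence function

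$$IF^{(2)}(t_1,\dots,t_n)=2\Big|\Sigma_\tau^{-1/2}\Psi_\tau^{-1}\frac1n\sum_{i=1}^nD_{\tau,i}(t_i;\theta_0)\Big|^2\tag{2}$$

and of the related power influence function.

Boundedness does not tell us how much another divergence, another estimator or another design could gain. We study this question for regular models whose observations form finitely many groups.

Let the contamination be $\epsilon/\sqrt n$ and the alternative be $\theta_0+d/\sqrt n$. There is a norm such that no test detects $d$ when $\|d\|<\epsilon$, while a single test detects all $d$ with $\|d\|\ge\epsilon+C$, where $C$ is free of $\epsilon$. A Wald-type test misses alternatives as far out as $\|d\|=\Lambda\epsilon$, whatever its critical value. We call $\Lambda$ its *loss*.

Let $\Lambda^*_p$ be the infimum of the loss over all such models with $p$ parameters and all Wald-type tests of a simple hypothesis. Our main result is

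$$\Lambda_p^*=(2+o(1))\sqrt{\frac{\log p}{\pi}},\qquad p\to\infty.\tag{3}$$

Here $n\to\infty$ first, with the model fixed. If we allow at most $m$ groups, and the Fisher information of each observation has rank at most $q$, the infimum satisfies

$$\Lambda^*_{p,q,m}\asymp\sqrt{\frac pq\Big(\log 2q+\frac pm\Big)},\qquad q\le p\le mq,\tag{4}$$

with absolute constants. In suitable models, the statistic (1) attains both (3) and (4) for every $\tau\ge0$. The loss is at least of order $\sqrt p$ for identically distributed data ($m=1$) and for fixed-design generalized linear models (GLMs) with known dispersion ($q=1$). Between these two cases, non-homogeneity can lower it to order $\sqrt{\log p}$, and no further.

The closest earlier result is due to He and Simpson (1993). For identically distributed data, they showed that locally linear estimators have a contamination bias that grows with the dimension, while the minimum variation distance estimator is within a dimension-free factor of optimal. The case $m=1$ of (4) is a testing form of their phenomenon. Formula (3) shows that its $\sqrt p$ rate fails for general non-homogeneous data, and identifies what replaces it.

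Huber (1983) and Rieder (1994) study minimax bounded-influence regression, and Heritier and Ronchetti (1994) derive optimal bounded-influence tests. Our comparison with all tests is in the spirit of He, Simpson and Portnoy (1990). More recently, Roy et al. (2026) optimized the trade-off between variance and breakdown within a family of divergences, and Diakonikolas et al. (2026) found minimax estimation rates for Gaussian regression with contaminated responses. To our knowledge, (3) and (4) are new.

The proofs borrow from Banach space theory. Up to constants, the loss is bounded below by the norm of a factorization of Euclidean space through $\ell_\infty(L_1)$. That such norms are unbounded in the dimension follows from Bourgain (1981), whose result we do not use. We do use the selection idea of Dvoretzky and Rogers (1950) and the Gaussian averaging behind the little Grothendieck inequality.

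Section 2 defines the loss and gives its meaning in terms of level and power. Section 3 proves the lower bounds, and Section 4 applies them to GLMs. Section 5 constructs the models that attain them, and Section 6 concludes. The assumptions and the quoted results (F1)–(F5) are collected in Appendix A.

## 2 Wald-type tests under contamination in all directions

The observations form $m$ groups with limiting proportions $w_j>0$. Observation $i$ belongs to group $j(i)$. Group $j$ has model distribution $F_{j,\theta}$ and score $u_j$ at $\theta_0$. Different groups may share the same model. Conditions (A1) and (A2) are assumed throughout.

Expectations of functions indexed by $j$ are taken under $F_{j,\theta_0}$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}(F,F')=\sup_A\{F(A)-F'(A)\}$.

### 2.1 Simple null hypotheses

Define the norm

$$\|d\|=\max_{j\le m}\tfrac12E|d^Tu_j|.$$

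By (A2), uniformly for bounded $d$ and $d'$,

$$\sqrt n\,\max_j\mathrm{TV}\big(F_{j,\theta_0+d/\sqrt n},F_{j,\theta_0+d'/\sqrt n}\big)=\|d-d'\|+o(1).\tag{5}$$

For $\epsilon>0$, put $\epsilon_n=\epsilon/\sqrt n$. Let $\mathcal P_n(d,\epsilon)$ be the set of laws under which the observations are independent and

$$Y_i\sim(1-\epsilon_n)F_{j(i),\theta_0+d/\sqrt n}+\epsilon_nQ_{i,n},$$

with arbitrary distributions $Q_{i,n}$. Point masses $Q_{i,n}$ give the contamination scheme of Basu et al. (2018).

**Definition 1.** For a sequence of tests, let

$$\mathrm{lev}(\epsilon)=\limsup_n\sup_{P\in\mathcal P_n(0,\epsilon)}P(\text{reject}),\qquad \mathrm{pow}(d,\epsilon)=\liminf_n\inf_{P\in\mathcal P_n(d,\epsilon)}P(\text{reject}).$$

The test is *blind* at $d$ if $\mathrm{pow}(d,\epsilon)\le\mathrm{lev}(\epsilon)$.

The following benchmark uses the standard overlap and minimum distance arguments; compare Yatracos (1985) and Donoho and Liu (1988).

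**Theorem 2.** *(i) If $\|d\|<\epsilon$, every test is blind at $d$.*

*(ii) For $\alpha\in(0,1/2)$ there is a constant $C$, depending only on $\alpha$ and the model, with the following property. For every $\epsilon>0$, some test has $\mathrm{lev}(\epsilon)\le\alpha$ and $\mathrm{pow}(d,\epsilon)\ge1-\alpha$ for all $\|d\|\ge\epsilon+C$.*

**Proof.** (i) Suppose that two densities $f,f'$ satisfy $(1-\epsilon_n)\mathrm{TV}\le\epsilon_n$. Then $(1-\epsilon_n)\max(f,f')$ has mass at most one. Any probability measure that dominates it is an $\epsilon_n$-contamination of both densities. By (5), $\mathcal P_n(0,\epsilon)$ and $\mathcal P_n(d,\epsilon)$ therefore intersect for large $n$.

(ii) Let $\mathcal A_j$ be the Vapnik–Chervonenkis (VC) class of sets $\{v^Tu_j<0\}$, $v\in\mathbb Q^p$. Let $\hat F_j$ be the empirical distribution of group $j$, and set

$$T_n=\sqrt n\max_j\sup_{A\in\mathcal A_j}\{(1-\epsilon_n)F_{j,\theta_0}(A)-\hat F_j(A)\}.$$

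Let $\Delta_n=\sqrt n\max_j\sup_{A\in\mathcal A_j}|\hat F_j(A)-E_P\hat F_j(A)|$. By (F4), $E_P\Delta_n\le C_0$ for large $n$ and every product law $P$.

Under $\mathcal P_n(0,\epsilon)$ we have $T_n\le\Delta_n$. Under $\mathcal P_n(d,\epsilon)$, condition (A2) and rational approximation of $d$ give

$$T_n\ge\|d\|-\epsilon-\Delta_n-o(1).$$

Reject when $T_n>C_0/\alpha$. Markov's inequality gives the result with $C=1+2C_0/\alpha$. ∎

**Definition 3.** A statistic $W_n$ is of *Wald type* if, under every sequence of laws from $\mathcal P_n(d,\epsilon)$ and for all $d$ and $\epsilon$,

$$W_n=\Big|n^{-1/2}\sum_{i=1}^n\psi_{j(i)}(Y_i)\Big|^2+o_P(1).$$

Here the $\psi_j$ are bounded functions with values in some $\mathbb R^N$, with $E\psi_j=0$ and $\sum_jw_jE\psi_j\psi_j^T=I_N$. Let $K_j$ be the closed convex hull of the range of $\psi_j$, and put

$$M=\sum_jw_jE\psi_ju_j^T,\qquad K=\sum_jw_jK_j,\qquad \Gamma=\max_{b\in K}|b|,$$

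$$B=\Big\{d:\min_{b\in K}|Md+b|\le\Gamma\Big\}.$$

The *loss* of $W_n$ is $\Lambda=\sup_{d\in B}\|d\|$.

Suppose that the MDPDE has its usual linear expansion under contamination, with bounded $D_{\tau,j}$. Then (1) is of Wald type, with $\psi_j=\Sigma_\tau^{-1/2}\Psi_\tau^{-1}D_{\tau,j}$, and $2\Gamma^2$ is the limit of the supremum of (2). The definition also admits score-type statistics and, with $N>p$, Pearson-type statistics.

**Theorem 4.** *Let $W_n$ be of Wald type and let $\epsilon,c>0$. The test that rejects when $W_n>c$ is blind at $\epsilon d$ if and only if $d\in B$.*

**Proof.** Under a sequence from $\mathcal P_n(\epsilon d,\epsilon)$, the vector $n^{-1/2}\sum_i\psi_{j(i)}(Y_i)$ has mean $\epsilon(Md+b_n)+o(1)$ with $b_n\in K$. Every point of $K$ is the limit of such a sequence $b_n$. The covariance matrix tends to $I_N$ and the $\psi_j$ are bounded, so the central limit theorem applies.

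Write $H(\delta)=P\{\chi_N^2(\delta)>c\}$, which is continuous and strictly increasing in the non-centrality $\delta$. By compactness of $K$,

$$\mathrm{lev}(\epsilon)=H(\epsilon^2\Gamma^2),\qquad \mathrm{pow}(\epsilon d,\epsilon)=H\Big(\epsilon^2\min_{b\in K}|Md+b|^2\Big).$$

Comparing the two expressions proves the claim. ∎

Thus, for large $\epsilon$, a Wald-type test needs alternatives about $\Lambda$ times as distant as those that the test of Theorem 2 detects.

### 2.2 Composite null hypotheses

Consider $H_0:\theta\in\Theta_0=\Theta\cap(\theta_0+V_0)$. Here $V_0$ is a subspace of dimension $s=p-r$, so there are $r$ linear restrictions and $s$ nuisance parameters. Put

$$\|d\|_0=\min_{\eta\in V_0}\|d-\eta\|.$$

The level is now the supremum, over $\eta\in V_0$, of the limiting worst-case rejection probability under $\mathcal P_n(\eta,\epsilon)$. A Wald-type statistic must in addition satisfy $MV_0=\{0\}$, and its loss is $\Lambda=\sup_{d\in B}\|d\|_0$.

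If the restrictions are $A(\theta-\theta_0)=0$, the composite statistic of Basu et al. (2018) has $M=(A\Sigma_\tau A^T)^{-1/2}A$, so it satisfies this requirement.

**Theorem 5.** *Theorem 4 and Theorem 2(i) remain valid, with $\|\cdot\|_0$ in place of $\|\cdot\|$. Under (A3), so does Theorem 2(ii).*

**Proof.** The first two proofs need only the replacement of $0$ by a suitable $\eta\in V_0$. For the last, take the classes $\mathcal A_j$ from (A3) and use

$$T_n=\sqrt n\inf_{\theta\in\Theta_0}\max_j\sup_{A\in\mathcal A_j}\{(1-\epsilon_n)F_{j,\theta}(A)-\hat F_j(A)\}.$$

Again $T_n\le\Delta_n$ under the null hypothesis. Under $\mathcal P_n(d,\epsilon)$,

$$T_n\ge(1-\epsilon_n)\sqrt n\inf_{\theta\in\Theta_0}\max_j\mathrm{TV}(F_{j,\theta},F_{j,\theta_0+d/\sqrt n})-\epsilon-\Delta_n.$$

The infimum is $O(n^{-1/2})$. Its near-minimizers tend to $\theta_0$ by (A3), and are then within $O(n^{-1/2})$ of $\theta_0$ by (A2). By (5), the first term is at least $\|d\|_0-o(1)$. ∎

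## 3 Lower bounds on the loss

### 3.1 Simple null hypotheses

If $M$ has a nonzero kernel, then $B$ contains a line and $\Lambda=\infty$. Otherwise a linear reparametrization, which does not change $\Lambda$, makes $M^TM=I_p$. We assume this normalization and put $\xi_j=M^T\psi_j$. Then

$$\sum_jw_jE\,\xi_j^Tu_j=\operatorname{tr}(M^TM)=p.\tag{6}$$

Define

$$R=\max_{|d|=1}\|d\|,\qquad \omega_j(v)=\max_{b,b'\in K_j}(Mv)^T(b-b'),\qquad \omega=\sum_jw_j\omega_j.$$

The function $\omega(v)$ is the width of $K$ in the direction $Mv$. It is a seminorm bounded by $2\Gamma|v|$. Let $Z$ be a standard normal vector in $\mathbb R^p$, independent of the data. Then $E\omega(Z)\le2\Gamma\sqrt p$.

**Lemma 6.** *We have $\Gamma R\le\Lambda\le2\Gamma R$ and $E\|Z\|\;E\omega(Z)\le(p+2)\Lambda$.*

**Proof.** Each $K_j$ contains $E\psi_j=0$. Hence $\{|d|\le\Gamma\}\subset B\subset\{|d|\le2\Gamma\}$, which gives the first claim.

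For a unit vector $v$, choose $b\in K$ such that $h=b^TMv$ satisfies $|h|\ge\omega(v)/2$. The point $d=-2hv$ has

$$|Md+b|^2=4h^2-4h^2+|b|^2\le\Gamma^2,$$

so $d\in B$. Therefore $\|v\|\omega(v)\le\Lambda$, and by homogeneity $E[\|Z\|\omega(Z)]\le p\Lambda$.

The two factors are Lipschitz functions of $Z$, with constants $R$ and $2\Gamma$. By (F1), their covariance is at most $2\Gamma R\le2\Lambda$ in absolute value. ∎

The next lemma says that a set of small Gaussian width lies close to a subspace of small dimension.

**Lemma 7.** *There are numbers $\kappa_l\ge\sqrt{2/\pi}$, $l\ge1$, with $\liminf_l\kappa_l/\sqrt{8\log l}\ge1$ and the following property. Let $\mathcal C\subset\mathbb R^p$ be compact with $0\in\mathcal C$, and let $g=E\max_{x,x'\in\mathcal C}Z^T(x-x')$. For each $l$ there is an orthogonal projection $P$ of rank at most $l-1$ such that*

$$\max_{x\in\mathcal C}|x-Px|\le g/\kappa_l.$$

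**Proof.** Consider centred Gaussian vectors $(X_1,\dots,X_l)$ with $\operatorname{Var}(X_a\mid X_1,\dots,X_{a-1})\ge1$ for all $a$. Let $\kappa_l$ be the infimum, over such vectors, of the expected range of $\{0,X_1,\dots,X_l\}$. Clearly $\kappa_l\ge\sqrt{2/\pi}$.

Let $y\ge1$. If the range is at most $2y-1$, then all the $X_a$ lie in an interval $[z,z+2y]$ for some integer $z\in[-2y,0]$. By successive conditioning, this has probability at most

$$(2y+1)\{2\Phi(y)-1\}^l\le(2y+1)\exp[-2l\{1-\Phi(y)\}].$$

For $y=\sqrt{2\log l}-1$, the quantity $l\{1-\Phi(y)\}$ is of order $e^y/y$, so the bound tends to zero. This proves the assertion about $\liminf$.

Now choose $x_1,\dots,x_l\in\mathcal C$ successively, with $x_a$ at maximal distance $\rho_a$ from the span of its predecessors. Then $\rho_1\ge\dots\ge\rho_l$. The projection $P$ onto the span of $x_1,\dots,x_{l-1}$ satisfies $\max_{\mathcal C}|x-Px|=\rho_l$. If $\rho_l>0$, the variables $X_a=Z^Tx_a/\rho_l$ have conditional variances $\rho_a^2/\rho_l^2\ge1$. Hence $g\ge\rho_l\kappa_l$. ∎

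From now on, $q$ is an upper bound on the ranks of the matrices $Eu_ju_j^T$.

**Lemma 8.** *Let $U=\max_jE|u_j|$. Then $U\le\sqrt{2\pi}\,\min\{E\|Z\|,R\sqrt q\}$ and, for every $l\ge1$,*

$$p\le E\omega(Z)\Big\{\pi R\sqrt{l-1}+\frac U{\kappa_l}\Big\}.\tag{7}$$

**Proof.** For any orthogonal projection $P$,

$$E|Pu_j|=\sqrt{\pi/2}\;E|(PZ)^Tu_j|\le\sqrt{2\pi}\,E\|PZ\|\le R\sqrt{2\pi\operatorname{rank}P}.\tag{8}$$

Taking for $P$ the identity, and then the projection onto the range of $Eu_ju_j^T$, gives the bound on $U$.

Apply Lemma 7 to $M^TK_j$, whose Gaussian width is $g_j=E\omega_j(Z)$. The case $l=1$ gives $|\xi_j|\le\sqrt{\pi/2}\,g_j$. The general case gives a projection $P_j$ of rank at most $l-1$ with $|\xi_j-P_j\xi_j|\le g_j/\kappa_l$. By (8),

$$E\xi_j^Tu_j=E\xi_j^TP_ju_j+E(\xi_j-P_j\xi_j)^Tu_j\le g_j\Big\{\pi R\sqrt{l-1}+\frac U{\kappa_l}\Big\}.$$

Multiply by $w_j$, sum over $j$ and use (6). ∎

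**Theorem 9.** *Every Wald-type statistic for a simple hypothesis satisfies the following bounds.*

1. *$\Lambda\ge(2-o(1))\sqrt{(\log p)/\pi}$, where the $o(1)$ term depends only on $p$.*
2. *$\Lambda\ge c\,\{(p/q)(\log2q+p/m)\}^{1/2}$, for an absolute constant $c>0$.*
3. *If $q=1$, then $\Lambda\ge\sqrt{p/(2\pi)}$.*

**Proof.** *Part 1.* Lemmas 6 and 8 give

$$p\le2\pi\Lambda\sqrt{p(l-1)}+\sqrt{2\pi}\,(p+2)\Lambda/\kappa_l.$$

Take $l=\lceil p/\log^2p\rceil$. The first term is at most $2\pi\Lambda p/\log p$, and $\kappa_l\ge(1-o(1))\sqrt{8\log p}$. Therefore

$$1\le(1+o(1))\,\Lambda\sqrt{\frac{\pi}{4\log p}}.$$

*Part 2.* Take $l=\lceil\sqrt q\rceil$ in (7). By Lemma 7, $\kappa_l$ is at least an absolute multiple of $\sqrt{\log 2q}$. Hence, for an absolute constant $C$,

$$p\le2\Gamma R\sqrt p\,\Big\{\pi q^{1/4}+\frac{\sqrt{2\pi q}}{\kappa_l}\Big\}\le C\Lambda\sqrt{\frac{pq}{\log2q}}.$$

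For the term involving $m$, choose $b_j\in K_j$ of maximal length. Every sum $\sum_j\pm w_jb_j$ is a difference of two points of $K$. Averaging its squared length over the signs gives $\sum_jw_j^2|b_j|^2\le4\Gamma^2$. By (6) and the Cauchy–Schwarz inequality,

$$p\le U\sum_jw_j|b_j|\le2\Gamma R\sqrt{2\pi qm}\le2\Lambda\sqrt{2\pi qm}.$$

The two bounds together prove Part 2.

*Part 3.* Write $u_j=\zeta_jx_j$, where $x_j$ is a fixed unit vector and $\zeta_j$ is a centred scalar variable. Subtracting from $x_j^T\xi_j$ the midpoint of its range gives

$$E\xi_j^Tu_j\le\tfrac12E|\zeta_j|\;\omega_j(x_j)\le R\operatorname{diam}(M^TK_j)\le R\sqrt{\pi/2}\;E\omega_j(Z).$$

By (6), $p\le\sqrt{2\pi p}\,\Gamma R\le\sqrt{2\pi p}\,\Lambda$. ∎

These inequalities involve only the triples $(w_j,u_j,\psi_j)$, and they never use the normalization $\sum_jw_jE\psi_j\psi_j^T=I_N$. This has two consequences.

First, they hold for the finite-sample influence functions of an arbitrary design, with $m=n$ and $w_j=1/n$. Replication is needed only for the interpretation in Section 2.

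Second, $m$ may be taken to be the number of *distinct* group models. Merging groups that share a model, and averaging their $\psi_j$, preserves $M$ and can only shrink $K$ and $B$.

In the other direction, no model forces a loss of larger order than $\sqrt p$. The proof is the usual application of John's theorem.

**Theorem 10.** *In every model, after the groups are suitably subdivided, some Wald-type statistic for the simple hypothesis has $\Lambda\le2\sqrt p$.*

**Proof.** Choose coordinates, vectors $z_a$ and weights $c_a$ as in (F5), for the norm $\|\cdot\|$. Let group $j_a$ attain the maximum defining $\|z_a\|$. Put $A_a=\{z_a^Tu_{j_a}>0\}$ and $\nu_a=F_{j_a,\theta_0}(A_a)\in(0,1)$.

The vector $y_a=E[1_{A_a}u_{j_a}]$ satisfies $d^Ty_a\le\|d\|\le|d|$ for all $d$, and $z_a^Ty_a=1$. Thus $y_a=z_a$.

For a small $\delta>0$, select disjoint subgroups of the groups $j_a$ with limiting proportions $\delta c_a\nu_a(1-\nu_a)$. On the $a$-th subgroup use

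$$\psi=\frac{z_a(1_{A_a}-\nu_a)}{\sqrt\delta\,\nu_a(1-\nu_a)},$$

and use $\psi=0$ on the remaining observations. The covariance normalization holds, and $M=\sqrt\delta\,I_p$.

Every point of $K$ has the form $\sqrt\delta\sum_ac_at_az_a$ with $|t_a|\le1$. Since $\sum_ac_az_az_a^T=I_p$ and $\sum_ac_a=p$, the Cauchy–Schwarz inequality gives $\Gamma\le\sqrt{\delta p}$. Hence $\|d\|\le|d|\le2\sqrt p$ on $B$. ∎

### 3.2 Composite null hypotheses

**Theorem 11.** *Consider any Wald-type statistic for $r$ linear restrictions with $s$ nuisance parameters.*

1. *The bounds of Theorem 9 hold for $(1+\sqrt s)\Lambda$, with $r$ in place of $p$.*
2. *If $r\to\infty$ and $s=o(\sqrt r)$, then*
$$\Lambda\ge(2-o(1))\sqrt{\frac1\pi\log\frac r{s+1}}.$$

**Proof.** *Part 1.* By (F5), there is a projection $\Pi$ onto $V_0$ of norm at most $\sqrt s$ for $\|\cdot\|$. Let $V=\ker\Pi$. For $d\in V$ and $\eta\in V_0$ we have $d=(I-\Pi)(d-\eta)$, so

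$$\|d\|_0\le\|d\|\le(1+\sqrt s)\|d\|_0.$$

Also $B=(B\cap V)+V_0$. Now apply Theorem 9 to the $r$-dimensional submodel $\theta_0+V$.

*Part 2.* We may assume $\Lambda<\infty$. Normalize the submodel as in Section 3.1, and let $Z$, $R$ and $\omega$ refer to it. The proof of Lemma 6 applies to any norm on $V$. Using it with $\|\cdot\|_0$ gives

$$\Gamma R\le(1+\sqrt s)\Lambda,\qquad E\|Z\|_0\;E\omega(Z)\le(r+2)\Lambda.\tag{9}$$

We next compare $\mu=E\|Z\|$ with $E\|Z\|_0$. Fix $\delta\in(0,1)$. The ball $\{\eta\in V_0:\|\eta\|\le2\mu\}$ has a $\delta\mu$-net $\mathcal E$ with at most $(5/\delta)^s$ points. A minimizer of $\|Z-\eta\|$ over $V_0$ has norm at most $2\|Z\|$. Therefore

$$\|Z\|_0\ge\min_{\eta\in\mathcal E}\|Z-\eta\|-\delta\mu-2(\|Z\|-\mu)_+.$$

By the symmetry of $Z$ and the triangle inequality, $E\|Z-\eta\|\ge\mu$ for each $\eta$. Each $\|Z-\eta\|$ is an $R$-Lipschitz function of $Z$. Taking expectations and using (F1), we obtain

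$$(1-\delta)\mu\le E\|Z\|_0+R\big\{1+\sqrt{2s\log(5/\delta)}\big\}.$$

Multiply by $E\omega(Z)\le2\Gamma\sqrt r$. By (9) and $s=o(\sqrt r)$,

$$(1-\delta)\,\mu\,E\omega(Z)\le(1+o(1))\,r\Lambda.$$

Finally, apply Lemma 8 to the submodel with $l=\lceil r/\{(s+1)\log^2r\}\rceil$. This gives

$$r\le\frac{2\sqrt2\,\pi\,r\Lambda}{\log r}+\frac{(1+o(1))\sqrt{2\pi}\,r\Lambda}{(1-\delta)\kappa_l}.$$

Since $\log l\sim\log\{r/(s+1)\}$ and $\delta$ is arbitrary, the result follows. ∎

## 4 Application: generalized linear models with fixed design

Consider a GLM with coefficient $\beta\in\mathbb R^k$ and finitely many distinct design points $x_j$, satisfying (A1) and (A2). We test $H_0:\beta=\beta_0$.

**Corollary 12.** *If the dispersion is known, then for every design, link and response family,*

$$\sqrt{\frac k{2\pi}}\le\inf\Lambda\le2\sqrt k,$$

*where the infimum is over Wald-type statistics and subdivisions of the groups. If the dispersion is unknown, then $\Lambda\ge c\sqrt k$ for an absolute $c>0$, and $\Lambda\ge\sqrt{k/(2\pi)}$ in normal linear regression.*

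**Proof.** The score for $\beta$ is a scalar multiple of $x_j$. With known dispersion we therefore have $q=1$, and Theorems 9 and 10 apply. With unknown dispersion we have $q\le2$ and $s=1$, and Theorem 11 applies.

For a standard normal $z$, symmetry gives $E|az+b(z^2-1)|\ge E|az|$. In normal regression, $\|\cdot\|_0$ thus agrees with $\|\cdot\|$ on the $\beta$ coordinates. The loss then equals the loss in the submodel with known variance. ∎

## 5 Examples and illustrations

### 5.1 Multinomial logit models that attain the bounds

Take $m$ groups of equal size. In group $j$, the response is a pair $(a,\sigma)\in\{1,\dots,L\}\times\{-1,1\}$, with

$$f_{j,\theta}(a,\sigma)\propto\exp(\sigma x_{ja}^T\theta).\tag{10}$$

The vectors $x_{ja}$ are fixed, and $S=(mL)^{-1}\sum_{j,a}x_{ja}x_{ja}^T$ is nonsingular. We test $\theta=0$. The null distribution is uniform and the score is $u_j=\sigma x_{ja}$, so each individual information matrix has rank at most $L$.

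**Theorem 13.** *In model (10), the statistic (1) is of Wald type for every $\tau\ge0$, and its loss does not depend on $\tau$. Moreover:*

1. *There are designs with $m=p$ and $L=\lceil p\log p\rceil$ for which $\Lambda\le(2+o(1))\sqrt{(\log p)/\pi}$.*
2. *If $q\le p\le mq$, there is a design with $L=q$ and at most $m$ groups for which $\Lambda\le C\{(p/q)(\log2q+p/m)\}^{1/2}$, where $C$ is absolute.*

*Consequently, (3) and (4) hold.*

**Proof.** *The expansion.* Under $\mathcal P_n(d,\epsilon)$, the empirical frequencies are within $O_P(n^{-1/2})$ of the uniform ones. We have $f_{j,\theta}(a,1)/f_{j,\theta}(a,-1)=e^{2x_{ja}^T\theta}$, and $S$ is nonsingular. So, outside any neighbourhood of $0$, the vector of model probabilities stays away from the uniform vector. The MDPDE is therefore consistent.

Its estimating equation is smooth in $\theta$ and in the frequencies. At the null, $D_{\tau,j}=(2L)^{-\tau}u_j$ and $\Psi_\tau=(2L)^{-\tau}S$. A Taylor expansion shows that (1) is of Wald type, with $\psi_j=S^{-1/2}u_j$ and $M=S^{1/2}$.

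*A bound on the loss.* Let $\lambda$ be the least eigenvalue of $S$, and put

$$\Gamma_0=\max_{(a_j,\sigma_j)_{j\le m}}\Big|\frac1m\sum_j\sigma_jx_{ja_j}\Big|,\qquad R_0=\max_j\max_{|d|=1}\frac1{2L}\sum_a|x_{ja}^Td|.$$

Then $\Gamma\le\Gamma_0/\sqrt\lambda$ and $\|d\|\le R_0|d|$. On $B$ we have $\sqrt\lambda\,|d|\le2\Gamma$. Hence

$$\Lambda\le2\Gamma_0R_0/\lambda.\tag{11}$$

*Choice of the design.* Suppose that $mL\ge p$, and draw the $x_{ja}$ independently from $N(0,I_p)$. We claim that each of the following inequalities fails with probability at most $e^{-9/2}$:

$$\Gamma_0\le\sqrt{2\log2L}+\frac{\sqrt p+3}{\sqrt m},\tag{12}$$

$$2R_0\le\sqrt{\frac2\pi}+\frac{\sqrt p+\sqrt{2\log m}+3}{\sqrt L},\tag{13}$$

$$\sqrt\lambda\ge1-\frac{\sqrt p+3}{\sqrt{mL}}.\tag{14}$$

For (12), each of the $(2L)^m$ vectors $m^{-1/2}\sum_j\sigma_jx_{ja_j}$ is standard normal. Apply (F1) to its length and take a union bound.

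For (13), fix $j$ and consider the process $\sum_at_ax_{ja}^Td$, indexed by $t\in\{-1,1\}^L$ and $|d|=1$. Compare it with $t^TZ_1+\sqrt L\,d^TZ_2$, where $Z_1$ and $Z_2$ are independent standard normal vectors. The increment variances of the second process exceed those of the first by $2(L-t^Tt')(1-d^Td')\ge0$. By (F2),

$$E\max_{|d|=1}\frac1L\sum_a|x_{ja}^Td|\le\sqrt{2/\pi}+\sqrt{p/L}.$$

This maximum is an $L^{-1/2}$-Lipschitz function of the design, so (F1) and a union bound over $j$ give (13).

Inequality (14) is (F3). We may therefore fix a design that satisfies (12)–(14).

*Part 1.* For $m=p$ and $L=\lceil p\log p\rceil$, we obtain

$$\Gamma_0\le(1+o(1))\sqrt{2\log p},\qquad 2R_0\le\sqrt{2/\pi}+o(1),\qquad\lambda\ge1-o(1).$$

Now use (11).

*Part 2.* Let $m'=\min(m,p)$ and $L=q$. Note that $p/m'\le(p/m+\log2q)/\log2$.

If $m'q\ge64p$, use the design above with $m'$ groups. Then $\lambda\ge1/4$, $R_0\le C\sqrt{p/q}$ and $\Gamma_0\le C(\log2q+p/m')^{1/2}$. Inequality (11) gives the claim.

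If $m'q<64p$, the claimed bound is at least a constant multiple of $\sqrt p$. Use $m_0=\lceil p/q\rceil\le m$ groups, and fill them consecutively with the coordinate vectors $e_1,\dots,e_p,e_1,\dots$. Since $p\le m_0q<2p$, each vector occurs once or twice, and never twice in one group. Thus

$$\lambda\ge\frac1{m_0q},\qquad\Gamma_0\le\sqrt{\frac2{m_0}},\qquad R_0\le\frac1{2\sqrt q}.$$

By (11), $\Lambda\le\sqrt{2m_0q}\le2\sqrt p$.

The matching lower bounds in (3) and (4) are given by Theorem 9. ∎

These tests have the same local power under the model as the classical Wald test, so attaining (3) costs no efficiency.

One may also adjoin $s$ further groups, each with its own nuisance parameter, and use only the original groups in the statistic. This leaves $\Lambda$ unchanged. The constant in Part 2 of Theorem 11 is therefore sharp when $s=r^{o(1)}$.

### 5.2 Normal linear regression

Let the errors be standard normal, let $\tau>0$, and put $S=\sum_jw_jx_jx_j^T$. At residual $z$, the MDPDE has influence function $S^{-1}x_j(1+\tau)^{3/2}ze^{-\tau z^2/2}$. The scalar factor has range $[-\gamma_\tau,\gamma_\tau]$, where

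$$\gamma_\tau=\frac{(1+\tau)^{3/2}}{\sqrt{e\tau}}.$$

Since $\Sigma_\tau$ is proportional to $S^{-1}$, the loss computed from this influence function is $\gamma_\tau$ times a constant that depends only on the design.

In a balanced one-way layout with $k$ means, $\|d\|=\max_j|d_j|/\sqrt{2\pi}$. The set $B$ is the sum of the cube $[-\gamma_\tau,\gamma_\tau]^k$ and the ball of radius $\gamma_\tau\sqrt k$. Hence

$$\Lambda=\frac{\gamma_\tau(1+\sqrt k)}{\sqrt{2\pi}}.$$

At $\tau=1/2$, this is about $1.52$ for $k=2$, which is the two-point design of Basu et al. (2018). It is about $3.44$ for $k=20$.

The rate $\sqrt{\log p}$ also occurs with unbounded scores. In group $j$, let $a$ be uniform on $\{1,\dots,L\}$, and observe $(a,\,x_{ja}^T\theta+z)$ with $z$ standard normal. Both coordinates may be contaminated. Relative to model (10), the set $B$ is multiplied by $\gamma_\tau$ and the norm by $\sqrt{2/\pi}$. Take the designs of Part 1 of Theorem 13 and $\tau=1/2$. The loss is then asymptotically within the factor $\sqrt{2/\pi}\,\gamma_{1/2}<1.26$ of (3).

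### 5.3 Many nuisance parameters

Theorem 11 needs some restriction on $s$. Take $p$ equal groups of binary responses, with $P(Y=\pm1)\propto e^{\pm\theta_j}$ in group $j$. Test $A\theta=0$ at $\theta_0=0$. Fix $r$, and let the columns of the $r\times p$ matrix $A$ be unit vectors that become uniformly distributed on the sphere as $p\to\infty$.

For the MDPDE-based statistic, $M=(pAA^T)^{-1/2}A$ and $K=M[-1,1]^p$. Since $\|d\|=\frac12\max_j|d_j|$,

$$\|d\|_0=\tfrac12\inf\{t>0:Md\in tK\}.$$

Hence $\Lambda\le(1+\Gamma/\varrho)/2$, where $\varrho$ is the inradius of $K$. We have $AA^T/p\to I_r/r$, and the support function of $K$ converges uniformly on the unit sphere to a positive constant. Thus $\Gamma/\varrho\to1$ and $\limsup_{p\to\infty}\Lambda\le1$.

## 6 Concluding remarks and the role of $\tau$

For simple hypotheses and grouped data, (3) and (4) determine how far the tests of Basu et al. (2018) can be improved without giving up the Wald form. In the most favourable models they already attain the least possible loss, asymptotically in $p$. In fixed-design GLMs, no change of divergence or estimator removes a loss of order $\sqrt k$. A statistic of a different form, such as that of Theorem 2, does remove it when $\epsilon$ is large.

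Tuning cannot replace such a change. In normal regression with known variance, $\tau$ enters the loss only through $\gamma_\tau$, which is smallest at $\tau=1/2$. Larger values increase the loss and reduce efficiency.

Two questions remain open. We have not determined how many nuisance parameters are needed to remove the growth of the loss; the answer lies between the ranges of Theorem 11 and Section 5.3. We have also not optimized the constant $C$ in Theorem 2, which governs the comparison when $\epsilon$ is small.

## A Assumptions and quoted results

**(A1)** The number $m$ of groups is fixed, and their sizes satisfy $n_j/n\to w_j>0$.

**(A2)** The point $\theta_0$ is interior to $\Theta$. For each $j$, $E|u_j|^2<\infty$ and

$$\int|f_{j,\theta_0+d}-f_{j,\theta_0}-d^Tu_j\,f_{j,\theta_0}|=o(|d|).$$

In particular, $Eu_j=0$. The matrix $\sum_jw_jEu_ju_j^T$ is nonsingular.

**(A3)** This condition is used only in the last assertion of Theorem 5. Each map $\theta\mapsto F_{j,\theta}$ is continuous in total variation, and $\max_j\mathrm{TV}(F_{j,\theta},F_{j,\theta_0})\to0$ implies $\theta\to\theta_0$. There are countable VC classes $\mathcal A_j$ such that, for all $\theta$ and $\theta'$,

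$$\sup_{A\in\mathcal A_j}\{F_{j,\theta}(A)-F_{j,\theta'}(A)\}=\mathrm{TV}(F_{j,\theta},F_{j,\theta'}).$$

In exponential families, rational half-spaces in the sufficient statistic form such a class.

For (F1), (F2) and (F4) see Boucheron et al. (2013). For (F3) see Davidson and Szarek (2001), and for (F5) see Tomczak-Jaegermann (1989).

**(F1)** If $g$ is $\ell$-Lipschitz and $Z$ is standard normal, then $\operatorname{Var}g(Z)\le\ell^2$ and $Ee^{t\{g(Z)-Eg(Z)\}}\le e^{t^2\ell^2/2}$ for all real $t$. Hence each tail at distance $t\ell$ has probability at most $e^{-t^2/2}$. The expected maximum of $J$ such centred variables is at most $\ell\sqrt{2\log J}$.

**(F2)** (Sudakov–Fernique.) If two centred Gaussian processes satisfy $E(X_t-X_{t'})^2\le E(X'_t-X'_{t'})^2$ for all $t,t'$, then $E\sup X\le E\sup X'$.

**(F3)** The least singular value of a $J\times p$ standard Gaussian matrix, $J\ge p$, is at least $\sqrt J-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.

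**(F4)** For $n$ independent observations, not necessarily identically distributed, and a countable class of VC dimension at most $v$, we have $E\sup_A|\hat F(A)-E\hat F(A)|\le C\sqrt{v/n}$, with $C$ absolute.

**(F5)** (John.) For any norm on $\mathbb R^p$ there are linear coordinates in which $\|d\|\le|d|$ for all $d$, together with finitely many $c_a>0$ and $z_a$ such that $\|z_a\|=|z_a|=1$ and $\sum_ac_az_az_a^T=I_p$. (Kadec–Snobar.) Every $s$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt s$.

## References

Basu, A., Ghosh, A., Martin, N. and Pardo, L. (2018). Robust Wald-type tests for non-homogeneous observations based on the minimum density power divergence estimator. *Metrika* 81, 493–522. arXiv:1707.02333.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J. (1981). On the Dunford–Pettis property. *Proc. Amer. Math. Soc.* 81, 265–272.

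Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Dvoretzky, A. and Rogers, C. A. (1950). Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA* 36, 192–197.

Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.* 7, 2420–2456.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.

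He, X., Simpson, D. G. and Portnoy, S. L. (1990). Breakdown robustness of tests. *J. Amer. Statist. Assoc.* 85, 446–452.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89, 897–904.

Huber, P. J. (1983). Minimax aspects of bounded-influence regression. *J. Amer. Statist. Assoc.* 78, 66–72.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Tomczak-Jaegermann, N. (1989). *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.
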